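\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\E{\mathbb E}
\def\PP{\mathbb P}
\def\BINS{\mathcal B}
\def\HH{\mathcal H}
\def\FF{\mathcal F}
\def\ii{\mathrm i}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{\bf Piecewise-linear estimation of the probability density functions of polynomial chaos outputs: sharp rates for any number of Gaussian inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The piecewise-linear density estimator of Capodaglio and Gunzburger is studied for the outputs to which they applied it: standardized scalar polynomials, of a fixed degree $p$, in independent Gaussian inputs. For $p\ge2$ and bins of equal size, its worst-case expected $L^1$ error from $M$ independent samples has exact order $M^{-1/(p+2)}$. With graded bins the same formula attains the order $M^{-2/5}$, with a constant that depends only on $p$, and suitable bins can be selected from the samples. For no such output do bins fixed before sampling give a better order. The upper bound rests on a regularity theorem. For every $k$, the density is of class $C^k$ outside a set whose cardinality is bounded in terms of $p$ and $k$, and its derivatives obey scale-invariant bounds in terms of the distance to that set. None of these bounds depends on the number of inputs. An example shows that, for $p\ge3$, the set may need $4^k$ points.
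\end{abstract}

\section{Introduction}

Uncertainty quantification often calls for the whole probability density function (PDF) of an output of interest. For a partial differential equation (PDE) with Gaussian inputs, a common procedure is to build a Hermite polynomial chaos surrogate, sample it, and pass the samples to a density estimator. After standardization, the variable being sampled has the form
\begin{equation}\label{model}
Y=P(Z),\qquad Z\sim N(0,I_s),\qquad \deg P\le p,\qquad \E Y=0,\qquad \E Y^2=1,
\end{equation}
where $P$ is a real polynomial. We denote by $\FF_p$ the set of PDFs of all such variables, {\em with no restriction on the number $s$ of inputs}.

Capodaglio and Gunzburger \cite{CG} proposed the following estimator for this task. Let $\BINS$ be a subdivision of a compact interval $\Gamma$ into finitely many bins, and let $\phi_j$ be the hat functions of its nodes $y_j$, extended by zero outside $\Gamma$. Given independent samples $Y_1,\ldots,Y_M$, set
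\begin{equation}\label{est}
\boxed{\;f_{\BINS,M}=\sum_jF_j\phi_j,\qquad F_j=\frac1{MC_j}\sum_{l=1}^M\phi_j(Y_l),\qquad C_j=\int\phi_j .\;}
\end{equation}
This function is non-negative, is computed without a linear solve, and integrates to one whenever $\Gamma$ contains the samples. The analysis in \cite{CG} concerns $C^2$ densities on a bounded domain and uses the $L^2$ norm. Members of $\FF_p$ need not even belong to $L^2$, as the square of a Gaussian variable shows. We therefore measure the error by
$$
\mathcal E_M(f,\BINS)=\E\|f_{\BINS,M}-f\|_{L^1(\R)} .
$$

For non-smooth PDFs, it is suggested in \cite[Section 3.3]{CG} that the points where smoothness fails be located and treated separately. How much this can achieve depends on the number of such points. Singularities are produced by critical values of $P$, and there can be $(p-1)^s$ of these. Moreover, $P$ may be close to polynomials with other critical values, so that a smooth PDF may have sharp features on many scales. The count matters for \eqref{est} in particular, because every change of bin size adds a term to the bias; see \eqref{taylor} below.

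Two kinds of regularity results that do not depend on $s$ are available. Bogachev, Kosov, and Zelenov \cite{BKZ} and Kosov \cite{Kosov} proved that members of $\FF_p$ have smoothness $1/p$ in the $L^1$ sense, and this order is optimal. Herry, Malicet, and Poly \cite{HMP} obtained smoothness of any order for elements of a fixed Wiener chaos whose law is sufficiently close to the Gaussian law; see \cite{CCL} for optimal rates in that setting. The first kind of result does not say where a PDF is rough, and the second does not cover general outputs.

We prove that the roughness is confined to a bounded number of points. For every $k$ and $0<\beta<1/p$, each $f\in\FF_p$ has a set $\Sigma$ of at most $C(p,k,\beta)$ points such that
\begin{equation}\label{main}
|f^{(j)}(y)|\le C(p,k,\beta)\,\frac{\min\{r(y)^{\beta},\,r(y)^{-\beta}\}}{r(y)^{j+1}},\qquad r(y)=\dist(y,\Sigma)>0,\quad 0\le j\le k .
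\end{equation}
To our knowledge, no bound of this kind that is independent of $s$ was known. It allows us to determine how far \eqref{est} can be improved by the choice of the bins. First, for $p\ge2$, the best bins of equal size give a worst-case error over $\FF_p$ of exact order $M^{-1/(p+2)}$. Second, bins graded toward $\Sigma$ give an error of at most $C(p)M^{-2/5}$, and so do bins selected from the samples. Third, for every single $f\in\FF_p$, no bins fixed before sampling improve on the order $M^{-2/5}$.

The proof of \eqref{main} starts from Kane's structure theory \cite{Kane,Kane2}, which approximates $P$ by a polynomial $h$ in a bounded number of nondegenerate polynomials. Lemmas \ref{decomp}--\ref{density} are variants of results in those papers and in \cite{DKKLZ}. Because $h$ changes with the required accuracy, such a decomposition does not by itself produce one set $\Sigma$ that works on all scales. We show that a sharp feature of $f$, on any scale, forces $h$ to have a nearly critical point in the complex domain. We then show that this point is detected, with probability at least $1/2$, by the restriction of $P$ to a random complex affine space of bounded dimension. The same random space serves for all scales, and a Sard-type inequality on it bounds the number of features.

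Section \ref{sec:reg} contains the proof of \eqref{main}. Lower bounds and examples are given in Section \ref{sec:low}. In Section \ref{sec:app}, the matching upper bounds are proved for the outputs of stochastic Galerkin approximations. Section \ref{sec:end} collects the limitations of the results and some open questions.

\section{Piecewise smoothness of polynomial chaos PDFs}\label{sec:reg}

Let $\|\cdot\|$ denote the $L^2$ norm for the standard Gaussian measure. Let $\HH_d$ be the span of the Hermite polynomials of total degree $d$, and let $\pi_d$ be the orthogonal projection onto it. For a polynomial $g$ of degree $d$, let $g^\circ$ be its homogeneous part of degree $d$. Then $(\pi_dg)^\circ=g^\circ$, and an element $q$ of $\HH_d$ is determined by $q^\circ$. Throughout, {\em no constant in an upper bound depends on $s$ or $P$}. We use three known facts.
\begin{itemize}
\item[--] {\em Hypercontractivity} (see, e.g., \cite[Section 2]{Kane}). For $1\le v<\infty$, the Gaussian $L^v$ norms of $g$ and $|\nabla g|$ are at most $C(v,\deg g)\|g\|$.
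\item[--] {\em Fractional smoothness} \cite[Corollary 5.2]{Kosov}. For $f\in\FF_p$, $\delta\in\R$, and every interval $I$,
\begin{equation}\label{kosov}
\|f(\cdot+\delta)-f\|_{L^1}\le C(p)|\delta|^{1/p},\qquad \int_If\le C(p)|I|^{1/p}.
\end{equation}
\item[--] {\em Kane's decomposition lemma} \cite[Proposition 11]{Kane}. Let $\epsilon,c,N>0$, and let $g$ be a real polynomial of degree $d$ with $\|g\|\le1$ and $\PP(|\nabla g|<\epsilon)>\epsilon^N$. Then there are at most $C=C(N,c,d)$ pairs of polynomials $a_l,b_l$, of degrees less than $d$ and with $\deg a_l+\deg b_l=d$, such that
$$
\|a_l\|\,\|b_l\|\le C\epsilon^{-c}\|\pi_dg\|,\qquad \Big\|\pi_d\Big(g-\sum_la_lb_l\Big)\Big\|\le C\epsilon^{1-c}.
$$
\end{itemize}

\subsection{The reduction to a bounded number of variables}

In this subsection, $A$ is a fixed positive integer, constants may depend on $p$ and $A$, and $\eta>0$ is sufficiently small in terms of $p$ and $A$. It will be essential that the powers of $\eta$ lost in Lemmas \ref{nondeg}--\ref{slice} do not depend on $A$.

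We call a unit vector $u\in\HH_d$ {\em $N$-regular} if $\PP(|\nabla g|<\eta)\le\eta^N$ for every real polynomial $g(z,z')$ of degree $d$ in $2s$ standard Gaussian variables that satisfies
\begin{equation}\label{lift}
g^\circ(z,0)=u^\circ(z),\qquad \|\pi_dg\|\le2^p,\qquad \|g\|\le\eta^{-4p}.
\end{equation}
For $d=1$ this always holds, because $|\nabla g|\ge1$. Set $N(m)=A+(3p+1)(4m+2)$.

\begin{lemma}\label{decomp}
There is $m_*=m_*(p,A)$ with the following property. For every $P$ as in \eqref{model}, there are orthonormal $q_i\in\HH_{d_i}$, $i=1,\ldots,m$, with $m\le m_*$ and $1\le d_i\le p$, and a real polynomial $h$ on $\R^m$ such that
$$
\|P-h(q)\|\le\eta^A,\qquad q=(q_1,\ldots,q_m).
$$
The polynomial $h$ has degree at most $p$ when its $i$-th variable is given the weight $d_i$. For every $d$, all unit vectors in the span of $\{q_i:d_i=d\}$ are $N(m)$-regular.
\end{lemma}

\begin{proof}
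Suppose first that a unit vector $u\in\HH_d$ is not $N$-regular, as witnessed by $g$, and let $0<c\le1/2$. Apply Kane's lemma to $\eta^{4p}g$, with $\epsilon=\eta^{4p+1}$ and with $c/(8p+2)$ in place of $c$, and divide the result by $\eta^{4p}$. Replace each factor by its Hermite component of highest degree, and then take conditional expectations given $z$. The latter operation decreases norms and acts on leading forms by setting $z'=0$. For $\eta$ small in terms of $N,c,p$, we obtain
\begin{equation}\label{split}
u=\sum_{l\le C(N,c,p)}\pi_d(a_lb_l)+e,\qquad \|a_l\|\,\|b_l\|\le\eta^{-c},\qquad e\in\HH_d,\quad\|e\|\le\eta^{1/2},
\end{equation}
where $a_l\in\HH_{i_l}$, $b_l\in\HH_{d-i_l}$, and $0<i_l<d$. Now $u-e=\sum_la_lb_l-\sum_{i<d}\pi_i(\sum_la_lb_l)$. Thus $u-e$ is a polynomial of weighted degree at most $d$, with coefficients $O(\eta^{-c})$, in a bounded number of unit vectors from $\HH_1,\ldots,\HH_{d-1}$.

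We proceed in stages. At stage $j$ we have a list $x=(x_1,\ldots,x_m)$, with $x_i\in\HH_{d_i}$ and $\|x_i\|\le1$, and a polynomial $h$ of weighted degree at most $p$, such that
$$
m\le C(j),\qquad |\mbox{coefficients of }h|\le C(j)\,\eta^{-1+2^{-j}},\qquad \|P-h(x)\|\le C(j)\,\eta^{A+1}.
$$
At stage $0$ the list is $\pi_1P,\ldots,\pi_pP$, and $h$ is the sum of its variables. Let $n_d$ be the number of entries with $d_i=d$, and let $v_d\le1$ be the $n_d$-dimensional volume of the parallelepiped that they span, with $v_d=1$ if $n_d=0$. There are two moves.

{\em Deletion.} If $v_d<\eta^{(A+2)n_d}$ for some $d$, then a combination of the entries of degree $d$ with a unit coefficient vector has norm less than $\eta^{A+2}$. The entry with the largest coefficient in modulus is therefore within $\sqrt m\,\eta^{A+2}$ of a combination of the others with coefficients in $[-1,1]$. Substitute this combination in $h$ and delete the entry. By H\"older's inequality and hypercontractivity, $h(x)$ changes by $O(\eta^{A+1})$.

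{\em Splitting.} Suppose that no deletion is possible, but that a unit vector $u$ in the span of the entries of some degree $d$ is not $N(m)$-regular. Use \eqref{split} with $c=2^{-j-1}/p$. Add to the list the vectors of lower degree that represent $u-e$, and replace every entry of degree $d$ by
$$
x_i'=\tfrac12\big(x_i-\langle x_i,u\rangle(u-e)\big),\qquad \|x_i'\|\le1 .
$$
Substituting $x_i=2x_i'+\langle x_i,u\rangle(u-e)$ leaves $h(x)$ unchanged and multiplies the bound for the coefficients by $O(\eta^{-pc})$, as allowed. The map $x\mapsto x-\langle x,u\rangle(u-e)$ fixes $u^\perp$ and sends $u$ to $e$. By Hadamard's inequality, $v_d$ is multiplied by at most $\eta^{1/2}$.

Let $t_d=\max\{0,\lfloor1+2(A+2)n_d-2\log_\eta v_d\rfloor\}$, with $t_d=0$ if $v_d=0$. A deletion lowers $n_d$. A splitting preserves $n_d$ and lowers $t_d$. Neither affects higher degrees, so each move lowers $(n_p,t_p,\ldots,n_1,t_1)$ in the lexicographic order. The entries of this vector at stage $j$ are bounded in terms of $j,p,A$, independently of $\eta$. The strictly decreasing sequences that obey these bounds form a finitely branching tree with no infinite branch. By K\"onig's lemma their length is bounded in terms of $p$ and $A$, and we take $\eta$ small enough for all stages up to this bound. When no move is possible, the entries of each degree are linearly independent. Replacing them by an orthonormal basis of their span completes the proof.
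\end{proof}

From now on, $q$ and $h$ are given by Lemma \ref{decomp}. Let $W=Z'+\ii Z''$, where $Z'$ and $Z''$ are independent copies of $Z$. The monomials $W^\alpha$ are orthogonal and $\E|W^\alpha|^2=2^{|\alpha|}\alpha!$, so that $\E|u^\circ(W)|^2=2^d\|u\|^2$ for $u\in\HH_d$. The next lemma treats combinations of the $q_i$ that mix different degrees.

\begin{lemma}\label{nondeg}
For unit vectors $a\in\R^m$ and $a\in\C^m$, respectively,
$$
\PP\big(|\nabla(a\cdot q)(Z)|<2\eta^{3p}\big)\le C\eta^{N(m)},\qquad
\PP\big(|\nabla(a\cdot q^\circ)(W)|<2\eta^{3p}\big)\le C\eta^{N(m)} .
$$
\end{lemma}

\begin{proof}
Split $a$ into blocks $a^{(d)}$ according to the degree, and choose $d$ to maximize $\eta^{-3d}|a^{(d)}|$. Then $|a^{(i)}|\le\eta^{3(i-d)}|a^{(d)}|$ for all $i$, and so $|a^{(d)}|\ge\eta^{3p-3}/\sqrt p$. In the real case, write $a\cdot q/|a^{(d)}|=g+g_+$, where $g_+$ collects the blocks of degree greater than $d$. Then $g$ satisfies \eqref{lift} for an $N(m)$-regular $u$, and $\|g_+\|\le C\eta^3$. Outside an event of probability $C\eta^{N(m)}$ we therefore have $|\nabla g|\ge\eta$ and, by hypercontractivity, $|\nabla g_+|\le\eta/2$. This gives $|\nabla(a\cdot q)|\ge|a^{(d)}|\eta/2\ge2\eta^{3p}$.

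In the complex case, multiply $a$ by $\ii$ if necessary so that $|\re a^{(d)}|\ge|a^{(d)}|/\sqrt2$. The same argument applies to the real polynomial $\re(a\cdot q^\circ(z+\ii z'))/|\re a^{(d)}|$, for which $\|\pi_dg\|\le2^{(d+1)/2}\le2^p$. It remains to note that the real gradient of the real part of a holomorphic function has the same norm as its complex gradient.
\end{proof}

The real estimate shows that the law of $q(Z)$ is nearly smooth. The proof is the usual localized Malliavin integration by parts.

\begin{lemma}\label{density}
There is a smooth function $\rho$ on $\R^m$, supported in $\{|y|\le1/\eta\}$, such that $\rho\,dy$ is within $C\eta^A$ of the law of $q(Z)$ in total variation, and $\|\partial^\alpha\rho\|_{L^1}\le C_\alpha\eta^{-12p|\alpha|}$ for every $\alpha$.
\end{lemma}

\begin{proof}
Let $\Lambda=Dq\,Dq^T$ and $\lambda=\eta^{6p}$. Apply Lemma \ref{nondeg} on an $\eta^{3p+1}$-net of the unit sphere. Since $\PP(|Dq|>1/\eta)\le C\eta^A$, we obtain $\PP(\lambda_{\min}(\Lambda)<\lambda)\le C\eta^A$. By mollifying an indicator function, choose a function $0\le\chi\le1$ on the symmetric matrices that equals $1$ where $\lambda_{\min}\ge\lambda$, vanishes where $\lambda_{\min}\le\lambda/2$, and satisfies $|D^l\chi|\le C_l\lambda^{-l}$.

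Call $U$ a weight of order $j$ if it is a sum of boundedly many terms $\Theta(\Lambda)g$ of the following kind: $g$ is a polynomial of bounded degree and norm, $\Theta$ vanishes where $\lambda_{\min}\le\lambda/2$, and $|D^l\Theta|\le C_l\lambda^{-2j-l}$ for all $l$. The bounds may depend on $j$. Since $z\cdot\nabla q_l-\Delta q_l=d_lq_l$, Gaussian integration by parts gives, for test functions $\varphi$,
$$
\E[\partial_i\varphi(q)\,U]=\E\Big[\varphi(q)\sum_l\big(d_lq_lU_l-\nabla U_l\cdot\nabla q_l\big)\Big],\qquad U_l=U(\Lambda^{-1})_{il}.
$$
By the chain rule and hypercontractivity, the sum on the right is a weight of order $j+1$. Starting from $U=\chi(\Lambda)$, we see that the derivatives of order $j$ of the measure $\varphi\mapsto\E[\varphi(q)\chi(\Lambda)]$ have total variation $O(\lambda^{-2j})$, for every $j$. This measure therefore has a smooth density. Multiply it by $\chi_0(\eta y)$, where $0\le\chi_0\le1$ is smooth, is supported in the unit ball, and equals $1$ on the ball of radius $1/2$. The two cutoffs remove mass at most $C\eta^A$.
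\end{proof}

The complex estimate shows that $q$ takes any prescribed value of moderate size on a random affine space. Let $K=2m_*+1$. Let $G$ be an $s\times K$ matrix whose columns are independent copies of $W$, independent of $Z$, and set
$$
L(w)=Z+Gw,\qquad Q(w)=P(L(w)),\qquad w\in\C^K .
$$
Note that $L$ and $Q$ do not depend on $\eta$. For a polynomial $g$ of degree at most $p$, Taylor's formula gives
$$
\E|g(L(w))|^2=\sum_\alpha\frac{(2|w|^2)^{|\alpha|}}{\alpha!}\|\partial^\alpha g\|^2=\sum_d(1+2|w|^2)^d\|\pi_dg\|^2 .
$$
Averaging over $|w_1|=\cdots=|w_K|=1$, we get
\begin{equation}\label{coef}
\E\sum|\mbox{coefficients of }g\circ L|^2\le(1+2K)^p\|g\|^2 .
\end{equation}

\begin{lemma}\label{slice}
Let $y^*\in\C^m$ with $|y^*|\le\eta^{-2}$, and let $R=\eta^{-6p-6}$. With probability at least $1/2$, there is $w\in\C^K$ such that
$$
|Q(w)-h(y^*)|\le CR^p\eta^A,\qquad (1+|w|^2)|\nabla Q(w)|\le CR^{p+2}\big(|\nabla h(y^*)|+\eta^A\big).
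$$
\end{lemma}

\begin{proof}
By \eqref{coef}, with probability at least $0.9$ the coefficients of all $q_i\circ L$ are $O(1)$ and those of $(P-h(q))\circ L$ are $O(\eta^A)$. On this event it suffices, by the chain rule, to find $w$ with $q(L(w))=y^*$ and $|w|\le2R$.

Let $G'$ consist of the first $m+1$ columns of $G$, and $G''$ of the next $m$. Consider the function $(a,w')\mapsto|\nabla(a\cdot q^\circ)(G'w')|$ on the product of the unit spheres of $\C^m$ and $\C^{m+1}$. Summing \eqref{coef} over the first partial derivatives of the $q_i$ shows that this function is $\eta^{-1}$-Lipschitz, except with probability $C\eta^2$. The product of spheres has an $\eta^{3p+1}$-net of at most $C\eta^{-(3p+1)(4m+2)}$ points, and $G'w'$ has the law of $W$. By Lemma \ref{nondeg} and the choice of $N(m)$, with probability at least $0.9$ the matrix $Dq^\circ(G'w')$ has all its $m$ singular values at least $\eta^{3p}$, simultaneously for all unit vectors $w'$.

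The $m$ homogeneous polynomials $q_i^\circ(G'w')$ in $m+1$ complex variables have a common zero $w^*$ with $|w^*|=1$, which we choose as a measurable function of $G'$. Put $D=Dq^\circ(G'w^*)$ and $J=DG''$. Given $G'$, the matrix $J$ has the law of $(DD^*)^{1/2}$ times an $m\times m$ complex Gaussian matrix. Hence, except on a further event of probability at most $0.1$, we have $|J^{-1}|\le1/\sigma$, where $\sigma=\eta^{3p+1}$.

For $v\in\C^m$, define
$$
\Psi_i(v)=R^{-d_i}\big(q_i(L(Rw^*,Rv,0))-y_i^*\big).
$$
The coefficients of $\Psi(v)-q^\circ(G'w^*+G''v)$ are $O(\eta^{-2}/R)=O(\eta^2\sigma^2)$. Thus $|\Psi(0)|\le C\eta^2\sigma^2$, and $|D\Psi(v)-J|\le C\eta\sigma$ on the ball $|v|\le\eta\sigma$. The map $v\mapsto v-J^{-1}\Psi(v)$ is therefore a contraction of this ball into itself. Its fixed point $v$ gives the required $w=(Rw^*,Rv,0)$.
\end{proof}

\subsection{Two estimates in a bounded number of variables}

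Neither of the next two lemmas assumes an upper bound on the coefficients of the polynomial. This is the source of the scale invariance in \eqref{main}.

We use the following standard properties of semialgebraic sets of bounded complexity, i.e., sets described by a bounded number of polynomial inequalities of bounded degree in a bounded number of variables. A compact set and a compact subset of it can be triangulated together, using a bounded number of simplices of bounded complexity \cite[Section 5.7]{BPR}. A set of dimension $m$ in a fixed ball has bounded $m$-dimensional volume \cite{YC}. Stokes' theorem holds for semialgebraic chains \cite{HLTV}. Finally, a family of non-empty sets has a selection of bounded complexity, and a function of one variable is $C^2$, with first and second derivatives of constant sign, on each interval of a partition of bounded size \cite{vdD}.

The first lemma is a uniform version of the steepest descent method in its homological form; cf.\ \cite{Pham}.

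\begin{lemma}\label{descent}
Let $S$ be a polynomial of degree at most $2p$ on $\C^m$, and let $T\ge1$ and $U>0$. Assume that
\begin{itemize}
\item[(i)] $\re S(y)\le-|y|^2$ for all $y\in\R^m$;
\item[(ii)] $|S(y)|\le U$ for all $y\in\R^m$ with $\re S(y)\ge-T$;
\item[(iii)] $|\nabla S(w)|\ge1$ for all $w\in\C^m$ with $|w|\le3T$ and $|S(w)|\le U+T$.
\end{itemize}
Then $\big|\int_{\R^m}e^{S(y)}dy\big|\le C(m,p)\,T^me^{-T}$.
\end{lemma}

\begin{proof}
Let $D$ be the real ball of radius $T$. By (i), the integral over its complement is $O(e^{-T})$, and $\partial D$ lies in
$$
X=\{w\in\C^m:\ |w|\le2T,\ \re S(w)\le-T\}.
$$
Move each $y\in D$ along the flow $\dot w=-\overline{\nabla S}/|\nabla S|^2$ for the time $\max\{0,T+\re S(y)\}\le T$. Along the flow, $S$ has derivative $-1$. By (ii) and (iii), the flow exists for this time and has speed at most one. We obtain a continuous map $D\to X$ that fixes $\partial D$. Hence the cycle $\partial D$ is a boundary in $X$.

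The image of $D$ may have very large volume, so we replace it by another chain. Triangulate the pair $(T^{-1}X,T^{-1}\partial D)$ with bounded complexity. Since simplicial and singular homology agree, $\partial D$ bounds an integer combination $D'$ of the rescaled $m$-simplices. Only finitely many abstract simplicial pairs can occur, so the coefficients can be chosen bounded in terms of $m$ and $p$. The volume of $D'$, counted with multiplicity, is then at most $CT^m$. The form $e^Sdw_1\wedge\cdots\wedge dw_m$ is exact on $\C^m$, so its integrals over $D$ and $D'$ agree. On $D'$ we have $|e^S|\le e^{-T}$.
\end{proof}

The second lemma is a form of Kurdyka's gradient inequality \cite{Kurdyka}; see also \cite{KOS}.

\begin{lemma}\label{sard}
Let $g$ be a real polynomial of degree at most $p$ on $\R^n$, and let $D$ be a closed ball of any radius. There is a non-empty set $\Sigma'\subset\R$ of at most $C(n,p)$ points such that
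$$
\dist(g(w),\Sigma')\le\sqrt{n+1}\,(1+|w|^2)|\nabla g(w)|\qquad\mbox{for all }w\in D .
$$
\end{lemma}

\begin{proof}
For $t$ in the interval $g(D)$, select, with bounded complexity, a minimizer $w(t)$ of $(1+|w|^2)|\nabla g(w)|$ on $D\cap\{g=t\}$. Let $u(t)$ be its image on the unit sphere of $\R^{n+1}$ under inverse stereographic projection. Let $\Sigma'$ consist of the endpoints of $g(D)$ and a bounded number of other points, between which every $u_i$ is $C^2$ and $|u_i'|$ is monotone. For $t\notin\Sigma'$, we have $|u_i'|\ge|u_i'(t)|$ on an interval of length $\dist(t,\Sigma')$. Since $|u_i|\le1$, it follows that $|u_i'(t)|\dist(t,\Sigma')\le2$. Now differentiate $g(w(t))=t$ and use $|u'|=2|w'|/(1+|w|^2)$:
$$
1\le|\nabla g(w(t))|\,|w'(t)|\le\frac{\sqrt{n+1}\,(1+|w(t)|^2)\,|\nabla g(w(t))|}{\dist(t,\Sigma')} .
$$
The minimality of $w(t)$ gives the claim.
\end{proof}

\subsection{The singular set of a PDF}

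We shall twice represent a smooth function as a superposition of narrow Gaussians. For $\psi\in C_c^\infty(\R^m)$, $\theta>0$, and an integer $n\ge1$, let $\psi_\theta=\sum_{j<n}(-\theta\Delta)^j\psi/j!$. Its support lies in that of $\psi$. The derivative of $e^{\theta\Delta}\psi_\theta$ with respect to $\theta$ is $e^{\theta\Delta}(-\theta)^{n-1}\Delta^n\psi/(n-1)!$, whence
\begin{equation}\label{heat}
\|\psi-e^{\theta\Delta}\psi_\theta\|_{L^v}\le\theta^n\|\Delta^n\psi\|_{L^v},\qquad v=1,\infty .
\end{equation}

The roughness of the law of $Y$ near $t\in\R$, on the scale $\ell>0$, is measured by
$$
V(t,\ell,\xi)=\E\exp\Big(\ii\xi\frac{Y-t}\ell-\xi\Big(\frac{Y-t}\ell\Big)^2\Big),\qquad\xi\ge1 .
$$
The next lemma is the main step.

\begin{lemma}\label{rough}
For every integer $\kappa\ge1$ there are $\xi_0$ and $n_0$, depending only on $p$ and $\kappa$, with the following property. For every $Y$ as in \eqref{model}, there is a set $\Sigma$ of at most $n_0$ points such that $|V(t,\ell,\xi)|\le\xi^{-\kappa}$ whenever $\xi\ge\xi_0$ and $[t-4\ell,t+4\ell]\cap\Sigma=\emptyset$.
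\end{lemma}

\begin{proof}
Set
$$
b=(6p+6)(p+2)+12p+3,\qquad A=b\,(2p\kappa+\kappa+2).
$$
This fixes $m_*$, $K$, and the random polynomial $Q$. The number $\xi_0$ is chosen last, sufficiently large. Call the interval $[t-4\ell,t+4\ell]$ {\em rough} if $|V(t,\ell,\xi)|>\xi^{-\kappa}$ for some $\xi\ge\xi_0$. We claim that, for each rough interval, with probability at least $1/2$ there is $w\in\C^K$ such that
\begin{equation}\label{detect}
|Q(w)-t|\le3\ell,\qquad \sqrt{2K+1}\,(1+|w|^2)|\nabla Q(w)|\le\ell .
\end{equation}

Fix a rough interval and a corresponding $\xi$. By \eqref{kosov}, $|V|\le\E e^{-(Y-t)^2/\ell^2}\le C\ell^{1/p}$, so that $\ell\ge\xi^{-2p\kappa}$. Apply Lemmas \ref{decomp} and \ref{density} with $\eta=\xi^{-1/b}$. Then
\begin{equation}\label{small}
\eta^A\le\min\{\ell,1\}\,\xi^{-\kappa-2}.
\end{equation}
Put $H=(h-t)/\ell$ and $\Phi=\ii H-H^2$. On the real line, the function $u\mapsto e^{\xi(\ii u-u^2)}$ is bounded by $1$ and is $2\xi$-Lipschitz. Therefore $V=\int\rho\,e^{\xi\Phi}dy+O(\xi^{-\kappa-1})$.

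Let $\tau=\eta^{12p+1}$, and apply \eqref{heat} to $\rho$ with $\theta=\tau^2/4$ and $n=A$. By Lemma \ref{density}, $\|\rho_\theta\|_{L^1}\le C$ and the error in $L^1$ is $O(\eta^{2A})$. Consequently,
$$
V=\pi^{-m/2}\int\rho_\theta(x)\int_{\R^m}e^{S_x(y)}\,dy\,dx+O(\xi^{-\kappa-1}),\qquad S_x(y)=-\sum_jy_j^2+\xi\Phi(x+\tau y).
$$
Each $S_x$ satisfies (i) and (ii) of Lemma \ref{descent} with $T=1/\eta$ and $U=T+\sqrt{\xi T}$. If (iii) held for all $|x|\le1/\eta$, we would have $|V|\le CT^me^{-T}+C\xi^{-\kappa-1}\le\xi^{-\kappa}$, contrary to roughness. So (iii) fails for some such $x$ at some $\zeta\in\C^m$ with $|\zeta|\le3T$.

Let $y^*=x+\tau\zeta$, so that $|y^*|\le\eta^{-2}$. At $y^*$ we have $|\Phi|\le(U+T+9T^2)/\xi\le1/8$. It follows that $|H|\le2$ and $|\ii-2H|^2=|1+4\Phi|\ge1/2$ there. Since $\nabla S_x(\zeta)=-2\zeta+\xi\tau(\ii-2H)\nabla H$ has norm less than one, we conclude that
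$$
|h(y^*)-t|\le2\ell,\qquad|\nabla h(y^*)|\le\frac{10\,T\ell}{\xi\tau}=10\,\ell\,\eta^{b-12p-2}.
$$
Lemma \ref{slice}, \eqref{small}, and the choice of $b$ now give, with probability at least $1/2$, a point $w$ with $|Q(w)-h(y^*)|\le C\eta\ell$ and $(1+|w|^2)|\nabla Q(w)|\le C\eta\ell$. This proves \eqref{detect}.

Consider $n$ pairwise disjoint rough intervals. They may correspond to different values of $\xi$, but they share the random polynomial $Q$. Hence one realization of $Q$ satisfies \eqref{detect} for at least $n/2$ of them. Apply Lemma \ref{sard} to $\re Q$ on a ball of $\R^{2K}$ that contains the corresponding points $w$. Each of these intervals then meets $\Sigma'$, so that $n\le n_0:=2C(2K,p)$.

A finite family of compact intervals with at most $n_0$ pairwise disjoint members is met by a set of at most $n_0$ points: repeatedly take the smallest right endpoint and discard the intervals that contain it. By compactness of $[-\infty,\infty]^{n_0}$, the same holds for infinite families. Let $\Sigma$ be such a set for the family of all rough intervals.
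\end{proof}

\begin{theorem}\label{regularity}
Let $p\ge1$ and $k\ge0$ be integers, and let $0<\beta<1/p$. There is $C=C(p,k,\beta)$ with the following property. For every $f\in\FF_p$ there is a non-empty set $\Sigma\subset\R$ of at most $C$ points such that $f$ has a $C^k$ version on $\R\setminus\Sigma$, and this version satisfies \eqref{main}.
\end{theorem}

\begin{proof}
Choose $\kappa$ with $(1-p\beta)(\kappa-1)\ge k+2$, and add the point $0$ to the set given by Lemma \ref{rough}. Fix $y\notin\Sigma$, let $\ell=r(y)/6$, and let $\mu$ be the law of $(Y-y)/\ell$. Lemma \ref{rough}, applied with $t=y+\ell x$, gives
$$
\Big|\int e^{\ii\xi u}e^{-\xi(u-x)^2}d\mu(u)\Big|\le\xi^{-\kappa},\qquad|x|\le1,\quad\xi\ge\xi_0 .
$$
Fix $\psi\in C_c^\infty(-1,1)$ with $0\le\psi\le1$ and $\psi=1$ near $0$. Use \eqref{heat} in $L^\infty$, with $\theta=1/(4\xi)$ and $n=\kappa$, and integrate the last estimate against $\sqrt{\xi/\pi}\,|\psi_\theta(x)|$. We obtain
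$$
|\widehat{\psi\mu}(\xi)|=\Big|\int e^{\ii\xi u}\psi(u)\,d\mu(u)\Big|\le C(1+|\xi|)^{1-\kappa}.
$$
This extends to all real $\xi$ by conjugation and the trivial bound.

We also have $|\widehat{\psi\mu}|\le\PP(|Y-y|\le\ell)\le C\min\{\ell^{1/p},\ell^{-1/p}\}$. This follows from \eqref{kosov} if $\ell\le1$, and from Chebyshev's inequality and $|y|\ge6\ell$ if $\ell>1$. A weighted geometric mean of the two bounds gives
$$
|\widehat{\psi\mu}(\xi)|\le C\min\{\ell^\beta,\ell^{-\beta}\}\,(1+|\xi|)^{-k-2}.
$$
By Fourier inversion, the function $u\mapsto\psi(u)\,\ell f(y+\ell u)$ has $C^k$ norm at most $C\min\{\ell^\beta,\ell^{-\beta}\}$. Evaluating its derivatives at $u=0$ proves \eqref{main}.
\end{proof}

\section{Lower bounds through comparisons with known PDFs}\label{sec:low}

In this section, $\Gamma$ and $\BINS$ may be chosen with full knowledge of $f$ and $M$, but they do not depend on the samples.

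\subsection{An arbitrary PDF with arbitrary bins}

If $f$ is $C^2$ with $|f''|\ge c_0$ on an interval $I$, then every affine function $g$ satisfies
\begin{equation}\label{affine}
\int_I|f-g|\ge c_0|I|^3/54 .
\end{equation}
To see this, integrate the second difference of $f-g$, with step $|I|/3$, over the first third of $I$. The next lemma adds the sampling error to this bound.

\begin{lemma}\label{lower}
For every $f\in\FF_p$ there is $c_f>0$ such that, for all $M$ and $\BINS$,
$$
\mathcal E_M(f,\BINS)\ge c_f\,\min_{B\in\BINS}\ \min\big\{1,\ |B|^2+(M|B|)^{-1/2}\big\}.
$$
\end{lemma}

\begin{proof}
By Theorem \ref{regularity}, $f$ is $C^2$ outside a finite set. If $f''$ vanished identically there, then $f$ would have compact support, which is impossible for a non-constant polynomial. So there is a compact interval $I$ on which $f\ge c_0$ and $|f''|\ge c_0$, for some $c_0>0$. The nodes cut $I$ into pieces on which $f_{\BINS,M}$ is affine, and all but at most two of the pieces are bins. If one of those two has length at least $|I|/4$, then \eqref{affine} proves the claim. We may therefore assume that the bins contained in $I$ have total length at least $|I|/2$.

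An affine function with endpoint values $a_0,a_1$ on a bin $B$ has $L^1$ norm at least $|B|(|a_0|+|a_1|)/4$. Hence
$$
2\,\mathcal E_M(f,\BINS)\ge\E\|f_{\BINS,M}-\E f_{\BINS,M}\|_{L^1}\ge\tfrac12\sum_jC_j\,\E|F_j-\E F_j| .
$$
Let $v$ be the variance of $\phi_j(Y)$, and let $X=MC_j(F_j-\E F_j)$. Then $\E X^2=Mv$ and $\E X^4\le Mv+3M^2v^2$. H\"older's inequality gives $\E|X|\ge(\E X^2)^{3/2}(\E X^4)^{-1/2}\ge\frac12\min\{Mv,\sqrt{Mv}\}$. If $y_j$ is the left endpoint of a bin $B\subset I$, then $v\ge c_0|B|/12$. Together with \eqref{affine}, this yields
$$
\mathcal E_M(f,\BINS)\ge c\sum_{B\subset I}|B|\Big(|B|^2+\min\{1,(M|B|)^{-1/2}\}\Big),
$$
and the claim follows.
\end{proof}

Since $\delta^2+(M\delta)^{-1/2}\ge M^{-2/5}$ for every $\delta>0$, we have proved the following.

\begin{theorem}\label{anybins}
For every $f\in\FF_p$, every $M$, and every $\BINS$ that does not depend on the samples, $\mathcal E_M(f,\BINS)\ge c_fM^{-2/5}$.
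\end{theorem}

\subsection{An unbounded PDF with bins of equal size}

A single input already makes bins of equal size much less accurate.

\begin{theorem}\label{equal}
Let $p\ge2$, and let $f$ be the PDF of the standardization of $Z_1^p$. Every $\BINS$ that has bins of equal size and does not depend on the samples satisfies $\mathcal E_M(f,\BINS)\ge c(p)M^{-1/(p+2)}$, where $c(p)>0$.
\end{theorem}

\begin{proof}
Let $t$ be the value of the output at $Z_1=0$. For $x>0$ we have $f(t+x)=c_1x^{1/p-1}\exp(-c_2x^{2/p})$, so that $f''(t+x)\ge cx^{1/p-3}$ on some interval $(0,x_0]$. Let $\delta$ be the bin size, and let $\delta'=\min\{\delta,x_0\}$. The interval $(t,t+\delta')$ contains at most one node. It therefore has a subinterval of length $\delta'/2$ on which $f_{\BINS,M}$ is affine, and \eqref{affine} gives an error of at least $c(\delta')^{1/p}$. By Lemma \ref{lower}, the error is also at least $c\min\{1,(M\delta)^{-1/2}\}$. Use the first bound if $\delta\ge M^{-p/(p+2)}$, and the second otherwise.
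\end{proof}

The same PDF shows that \eqref{main} is false for $\beta>1/p$.

\subsection{A PDF with many singular points}

For $p\ge3$, the bound on the size of $\Sigma$ must grow at least exponentially with $k$. Let $k\ge1$, and let $Y$ be the standardization of
$$
\sum_{i=1}^{2k}2^{-i}\big(Z_i^3-3Z_i\big).
$$
One-dimensional stationary phase gives $\E e^{\ii\xi(Z_1^3-3Z_1)}=\xi^{-1/2}(\alpha e^{2\ii\xi}+\bar\alpha e^{-2\ii\xi}+o(1))$ as $\xi\to+\infty$, with $\alpha\ne0$. By independence,
$$
|\hat f(\xi)|\le C(1+|\xi|)^{-k},\qquad \xi^k\hat f(\xi)=\sum_t\alpha_te^{\ii t\xi}+o(1),
$$
where $t$ runs over $4^k$ distinct points and all $\alpha_t\ne0$. For $\psi\in C_c^\infty(\R)$, convolution and dominated convergence give $\xi^k\widehat{\psi f}(\xi)=\sum_t\alpha_t\psi(t)e^{\ii t\xi}+o(1)$. Suppose that $f$ were $C^k$ near one of the points $t$, and take $\psi$ with small support and $\psi(t)=1$. The left-hand side would tend to zero by the Riemann--Lebesgue lemma, whereas the right-hand side does not. Thus $\Sigma$ must contain all $4^k$ points.

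\section{Application to unknown PDFs associated with a stochastic PDE}\label{sec:app}

\paragraph{\textbf{Outputs of a stochastic Galerkin approximation}}
In \cite[Section 4]{CG}, the solution of a Poisson problem with a random coefficient is approximated by $\sum_iu_i(\mathbf x)\Psi_i(Z)$, where the $\Psi_i$ are Hermite polynomials. The outputs considered there are $\sum_ic_i\Psi_i(Z)$, where $c_i$ is the spatial average of $u_i$ or the integral of $u_i^2$. If the total degrees are at most $p$ and the output is not constant, then its standardized PDF belongs to $\FF_p$. The bounds below are therefore uniform in the covariance function, the spatial grid, and the number of Karhunen--Lo\`eve terms.

For any fixed $\BINS$, the sampling error satisfies
\begin{equation}\label{variance}
\E\|f_{\BINS,M}-\E f_{\BINS,M}\|_{L^1}\le\sum_j\Big(\frac{\E\phi_j(Y)}M\Big)^{1/2}\le\Big(\frac{N_{nodes}}M\Big)^{1/2},
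\end{equation}
where $N_{nodes}$ is the number of nodes.

\paragraph{\textbf{Bins of equal size}}
We first check that Theorem \ref{equal} is sharp.

\begin{theorem}\label{equalup}
Let $\BINS$ consist of bins of size $\delta=M^{-p/(p+2)}$ that cover $[-M,M]$. Then $\mathcal E_M(f,\BINS)\le C(p)M^{-1/(p+2)}$ for all $f\in\FF_p$.
\end{theorem}

\begin{proof}
We have $\E f_{\BINS,M}(x)=\int\mathcal K(x,y)f(y)\,dy$, where $\mathcal K(x,y)=\sum_j\phi_j(x)\phi_j(y)/C_j$. This kernel lies between $0$ and $2/\delta$, vanishes for $|x-y|>2\delta$, and has unit integral in $y$ when $x\in\Gamma$. By \eqref{kosov} and Chebyshev's inequality, the $L^1$ norm of the bias is at most $C\delta^{1/p}+M^{-2}$. The Cauchy--Schwarz inequality with the weights $1+y_j^2$ bounds the sum in \eqref{variance} by $C(M\delta)^{-1/2}$.
\end{proof}

\paragraph{\textbf{Graded bins}}
Take $\Sigma$ from Theorem \ref{regularity} with $k=2$ and $\beta=1/(2p)$. For an integer $n\ge1$, set $\omega_i=2^{-\beta|i|}$ and $i_*=\lceil3\beta^{-1}\log_2n\rceil$. Construct $\BINS_n$ as follows.
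\begin{enumerate}
\item For each integer $|i|\le i_*$, call the closures of the components of $\{2^i<r(y)<2^{i+1}\}$ the blocks of level $i$. There are at most $2|\Sigma|$ of them, each of length at most $2^{i+1}$.
\item Divide each block of level $i$ into $n_i=\lceil n\omega_i^{1/3}\rceil$ equal bins.
\item Let $E$ be the union of the blocks, and let $\Gamma$ be its convex hull. Make each gap of $E$ a single bin.
\end{enumerate}

\begin{theorem}\label{graded}
For every $f\in\FF_p$, the subdivision $\BINS_n$ has at most $C(p)n$ bins, and
$$
\mathcal E_M(f,\BINS_n)\le C(p)\big(n^{-2}+(n/M)^{1/2}\big).
$$
For $n=\lceil M^{1/5}\rceil$, the error is at most $C(p)M^{-2/5}$.
\end{theorem}

\begin{proof}
The count follows from $\sum_i\omega_i^{1/3}<\infty$ and $i_*\le Cn$. By \eqref{variance}, it remains to bound the bias. On a block of level $i$, \eqref{main} gives $|f^{(j)}|\le C\omega_i2^{-i(j+1)}$ for $j=0,1,2$. It also gives $\int_{\R\setminus E}f\le C\sum_{|i|>i_*}\omega_i\le Cn^{-3}$.

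Let $v_j=f(y_j)$ at the nodes interior to $E$, let $v_j=0$ at the nodes on $\partial E$, and put $v=\sum_jv_j\phi_j$. Then $v$ vanishes outside $E$, and
$$
\|\E f_{\BINS_n,M}-f\|_{L^1}\le\|v-f\|_{L^1}+\sum_j\Big|\int(f-v_j)\phi_j\Big| .
$$
There are at most $4|\Sigma|$ nodes on $\partial E$, and the bins of $E$ adjacent to them have level $\pm i_*$. These bins and $\R\setminus E$ contribute $O(n^{-3})$ to the first term, and these nodes contribute $O(n^{-3})$ to the second. Any other bin $B\subset E$ contributes at most $|B|^3\sup_B|f''|$ to the first term. For a node interior to $E$, with adjacent bins $B_-$ and $B_+$, Taylor's formula gives
\begin{equation}\label{taylor}
\Big|\int(f-v_j)\phi_j\Big|\le\tfrac16\,\big||B_+|^2-|B_-|^2\big|\,|f'(y_j)|+\sum_\pm|B_\pm|^3\sup_{B_\pm}|f''| .
\end{equation}
The term with $f'$ vanishes unless $y_j$ is an endpoint of a block. In that case we bound the difference of squares by their sum and assign each square to its own block. A block of level $i$ has bin size $\delta\le2^{i+1}/n_i$, so it contributes in total at most
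$$
C\big(n_i\delta^3\sup|f''|+\delta^2\sup|f'|\big)\le C\omega_in_i^{-2}\le C\omega_i^{1/3}n^{-2},
$$
where the suprema are over the block. Since $|\Sigma|\le C(p)$, the sum over all blocks is at most $C(p)n^{-2}$.
\end{proof}

\paragraph{\textbf{Bins selected from the samples}}
Neither $\Sigma$ nor $p$ needs to be known. We use the minimum distance method of Yatracos \cite{Yatracos}; see \cite{DL} and, for piecewise polynomials, \cite{ADLS}. Let $N=\lceil M^{1/5}\rceil$, and let $\mu_M$ be the empirical measure. For a signed measure $\nu$, let $\|\nu\|_N$ be the supremum of $|\nu(I)|$ over all unions $I$ of at most $2N+1$ intervals. We identify an integrable function with the measure of which it is the density. Enumerate the subdivisions that have rational nodes and at most $N$ bins, and let $\widehat\BINS$ be the first one that minimizes $\|f_{\BINS,M}-\mu_M\|_N$ to within $1/M$.

\begin{theorem}\label{adaptive}
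For every $p\ge1$ and $f\in\FF_p$, we have $\E\|f_{\widehat\BINS,M}-f\|_{L^1}\le C(p)M^{-2/5}$.
\end{theorem}

\begin{proof}
The error is at most $2$, so we may assume that $M$ is large in terms of $p$. Apply Theorem \ref{graded} with $n$ a small multiple of $N$. Since $\mathcal E_M(f,\BINS)$ is continuous in the nodes, there is a candidate $\BINS$ with $\mathcal E_M(f,\BINS)\le CM^{-2/5}$. The function $g=f_{\widehat\BINS,M}-f_{\BINS,M}$ is affine on each of at most $2N+1$ intervals and vanishes elsewhere. Therefore
$$
\|g\|_{L^1}\le2\|g\|_N\le4\|f_{\BINS,M}-\mu_M\|_N+\frac2M\le4\|f_{\BINS,M}-f\|_{L^1}+4\|f-\mu_M\|_N+\frac2M .
$$
Unions of $2N+1$ intervals have Vapnik--Chervonenkis dimension $4N+2$, so that $\E\|f-\mu_M\|_N\le C(N/M)^{1/2}$ \cite[Chapters 3 and 4]{DL}. Taking expectations completes the proof.
\end{proof}

\section{Concluding remarks}\label{sec:end}

For a fixed degree and a fixed order of smoothness, the PDF of a Gaussian polynomial has a bounded number of singular points and obeys \eqref{main} away from them, however many inputs there are. Combining Theorems \ref{anybins}--\ref{graded}, we have, for every $p\ge2$ and for bins fixed before sampling,
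$$
\sup_{f\in\FF_p}\ \inf_{\mbox{\scriptsize equal bins}}\mathcal E_M(f,\BINS)\asymp M^{-1/(p+2)},\qquad
\sup_{f\in\FF_p}\ \inf_{\mbox{\scriptsize all bins}}\mathcal E_M(f,\BINS)\asymp M^{-2/5},
$$
with constants that depend only on $p$. Thus a change of bins alone removes the dependence of the exponent on the degree of the surrogate.

The results concern the PDF of a scalar surrogate output; the error of the surrogate itself is a separate matter. The lower bounds are specific to \eqref{est} and do not cover bins that depend on the samples. No claim is made about the cost of computing $\widehat\BINS$. The constants produced by Lemma \ref{decomp} are extremely large, and it would be of interest to know whether $C(p,\beta)^k$ points suffice in Theorem \ref{regularity} for $k\ge1$, which would match the exponential growth in Section \ref{sec:low}. The endpoint $\beta=1/p$, non-Gaussian inputs, and vector-valued outputs are not treated here.

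\begin{thebibliography}{99}

\bibitem{ADLS} J.~Acharya, I.~Diakonikolas, J.~Li, and L.~Schmidt. Sample-optimal density estimation in nearly-linear time. In {\em Proceedings of SODA}, 2017.

\bibitem{BPR} S.~Basu, R.~Pollack, and M.-F.~Roy. {\em Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

\bibitem{BKZ} V.~I.~Bogachev, E.~D.~Kosov, and G.~I.~Zelenov. Fractional smoothness of distributions of polynomials and a fractional analog of the Hardy--Landau--Littlewood inequality. arXiv:1602.05207.

\bibitem{CG} G.~Capodaglio and M.~Gunzburger. Piecewise polynomial approximation of probability density functions with application to uncertainty quantification for stochastic PDEs. arXiv:1906.10869.

\bibitem{CCL} H.~Chen, Y.~Chen, and Y.~Liu. Optimal Sobolev rate for Gaussian density approximation of Wiener chaos vectors. arXiv:2609.07066.

\bibitem{DL} L.~Devroye and G.~Lugosi. {\em Combinatorial Methods in Density Estimation}. Springer, 2001.

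\bibitem{DKKLZ} I.~Diakonikolas, D.~M.~Kane, V.~Kontonis, S.~Liu, and N.~Zarifis. Super non-singular decompositions of polynomials and their application to robustly learning low-degree PTFs. arXiv:2404.00529.

\bibitem{vdD} L.~van den Dries. {\em Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{HLTV} R.~Hardt, P.~Lambrechts, V.~Turchin, and I.~Voli\'c. Real homotopy theory of semi-algebraic sets. {\em Algebr. Geom. Topol.}, 11, 2011.

\bibitem{HMP} R.~Herry, D.~Malicet, and G.~Poly. Superconvergence phenomenon in Wiener chaoses. {\em Ann. Probab.}, 52, 2024.

\bibitem{Kane} D.~M.~Kane. A structure theorem for poorly anticoncentrated Gaussian chaoses and applications to the study of polynomial threshold functions. arXiv:1204.0543. Journal version in {\em Ann. Probab.}, 45, 2017; the numbering used here is that of the arXiv version.

\bibitem{Kane2} D.~M.~Kane. A pseudorandom generator for polynomial threshold functions of Gaussian with subpolynomial seed length. arXiv:1210.1280.

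\bibitem{Kosov} E.~D.~Kosov. Fractional smoothness of images of logarithmically concave measures under polynomials. arXiv:1605.00162.

\bibitem{Kurdyka} K.~Kurdyka. On gradients of functions definable in o-minimal structures. {\em Ann. Inst. Fourier}, 48, 1998.

\bibitem{KOS} K.~Kurdyka, P.~Orro, and S.~Simon. Semialgebraic Sard theorem for generalized critical values. {\em J. Differential Geom.}, 56, 2000.

\bibitem{Pham} F.~Pham. Vanishing homologies and the $n$ variable saddlepoint method. In {\em Singularities}, Proc. Sympos. Pure Math. 40, Part 2. Amer. Math. Soc., 1983.

\bibitem{Yatracos} Y.~G.~Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. {\em Ann. Statist.}, 13, 1985.

\bibitem{YC} Y.~Yomdin and G.~Comte. {\em Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834. Springer, 2004.

\end{thebibliography}

\end{document}
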